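# The Price of a Single Proxy: Exact Minimax Anchor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Oberst, Thams, Peters and Sontag (2021) showed that two noisy proxies of an unobserved anchor recover the guarantees of Anchor Regression, and that one proxy generally does not. We determine how much is lost with one proxy, and which predictor loses least. In any dimension, the linear predictor with the best worst-case ratio to an oracle that observes the anchor is an explicit weighted average of two regressions. The same is true for regret. Both optimal values have closed forms, which are upper bounds for every distribution and are exact for every Gaussian one.

Under interventions of strength $\lambda$ on a scalar anchor, the worst-case ratio is $\sqrt\lambda/4+O(1)$, compared with $\lambda/4+O(1)$ for Proxy Anchor Regression. With two or more anchor dimensions, one proxy is in the worst case exactly as good as none. Nonlinear predictors improve neither conclusion. We also solve the single-proxy problem for targeted mean shifts.

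## 1 Introduction

The variables responsible for dataset shift are often measured only with error. Anchor Regression (Rothenhäusler et al., 2021) protects a linear predictor against bounded interventions on an observed variable $A$, the anchor. Oberst et al. (2021) study what happens when $A$ is replaced by a noisy proxy $W$. The resulting Proxy Anchor Regression (PAR) protects against a smaller set of interventions, whose size is generally not identified. Their remedy is a second proxy with independent noise.

A second proxy may be costly or unavailable. We ask what it is worth, and what to do without it.

**Conceptual example**: Let $Y$ and $W$ be standard normal with correlation $\sqrt r$, and let $X=Y+N$ for independent standard normal noise $N$. Perhaps the anchor determines $Y$ and is measured badly. Perhaps it affects $Y$ weakly and is measured perfectly. If interventions can multiply the second moment of $A$ by $1+\lambda$, the best robust predictor $\gamma X$ has

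$$
\gamma=\frac{1+\lambda}{2+\lambda}\quad\text{if }A=Y,\qquad\qquad \gamma=\frac{1+\lambda r}{2+\lambda r}\quad\text{if }A=W .
$$

The data cannot distinguish these explanations. PAR acts on the second, while minimizing the largest compatible loss acts on the first. Either can be far from optimal when the other explanation is true.

**Competing with the oracle**: We therefore compare a predictor, in each model compatible with the data, to Anchor Regression with the true anchor. Our contributions are the following.

- *An exact solution* (Section 3): We give the minimax ratio, the minimax regret and the predictors that attain them, in closed form and in any dimension. The main step solves minimax-regret least squares over an arbitrary interval in the positive semi-definite order.
- *The price of a single proxy* (Section 4): We find the worst case over all observed distributions. It differs sharply between scalar and multivariate anchors.
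- *Targeted shifts* (Section 5): When the anchor is shifted by a constant and the test mean of the proxy is known, the minimax predictor uses a new regularizer with no tuning parameter.

Section 6 revisits the non-identifiability example of Oberst et al. The proofs follow the main text.

## 2 Preliminaries

### 2.1 Notation

Let $X\in\mathbb R^{d_X}$, $Y\in\mathbb R$ and $V=(X^\top,Y)^\top$. We identify a linear predictor $\gamma$ with $v=(-\gamma^\top,1)^\top$, so that its residual is $v^\top V$. These vectors form the hyperplane $\mathcal H=\{v:e^\top v=1\}$, where $e$ is the last basis vector.

We write $\preceq$ for the positive semi-definite order, $\dagger$ for the pseudoinverse, and

$$
\|v\|_Q^2=v^\top Qv,\qquad L(Q)=\min_{v\in\mathcal H}\|v\|_Q^2,\qquad K(x)=\frac{(1+x)^2}{4x}.
$$

The Kantorovich constant $K$ is increasing on $[1,\infty)$, and $K(x)=K(1/x)$.

### 2.2 Linear structural causal model

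We use the reduced form of the structural causal model (SCM) of Oberst et al.

**Assumption 1 (Linear SCM with one proxy).** We have
$$V=\Gamma A+\xi,\qquad W=\beta^\top A+\epsilon_W,$$
where $A\in\mathbb R^{d_A}$, $\xi$ and $\epsilon_W\in\mathbb R^{d_W}$ are independent, centered and square-integrable. The covariance matrices $\Sigma_A$, $\Sigma_W$ and $S=\mathbb E[VV^\top]$ are invertible.

**Assumption 2 (Full rank).** $\operatorname{rank}\beta=d_A$.

Assumption 2 says that every direction of $A$ affects $W$, however weakly. Both assumptions hold throughout, unless stated otherwise.

The learner knows $d_A$ and the law $\mathbb P$ of $(X,Y,W)$. A model is *compatible* if it has this anchor dimension and induces $\mathbb P$. We put $C=\mathbb E[VW^\top]$ and assume $C\neq0$, since otherwise $\Gamma=0$ and ordinary least squares (OLS) is optimal.

### 2.3 Distributional robustness and the oracle

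Fix $\lambda>0$. The intervention $do(A:=\nu)$, with $\nu$ independent of the noise, gives $V=\Gamma\nu+\xi$. The robust loss of a measurable predictor $f$ in a model $M$ is

$$
\ell_M(f)=\sup_{\nu:\ \mathbb E[\nu\nu^\top]\preceq(1+\lambda)\Sigma_A}\mathbb E_{do(A:=\nu)}\big[(Y-f(X))^2\big].
$$

For a linear predictor, expanding the square gives the Anchor Regression objective (Rothenhäusler et al., 2021, Theorem 1):

$$
\ell_M(\gamma)=\|v\|^2_{S+\lambda G},\qquad G=\Gamma\Sigma_A\Gamma^\top. \tag{1}
$$

The oracle attains $\ell_M^*=L(S+\lambda G)$. We call $\ell_M(f)/\ell_M^*$ the *ratio* of $f$, and $\ell_M(f)-\ell_M^*$ its *regret*. With two full-rank proxies of dimension $d_A$, the ratio can be made 1 (Oberst et al., 2021, Theorem 2).

## 3 Optimal robustness to bounded shifts

### 3.1 What a single proxy identifies

Define the observable matrices

$$
G_-=C\Sigma_W^{-1}C^\top,\qquad G_+=C(C^\top S^{-1}C)^\dagger C^\top,\qquad Q_\pm=S+\lambda G_\pm .
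$$

The PAR objective is $\|v\|_{Q_-}^2$. We write $\gamma_-$ for its minimizer and $L_-$ for its minimum.

**Definition 1 (Reverse Anchor Regression, RAR).** The predictor $\gamma_+$ minimizes $\|v\|^2_{Q_+}$, and $L_+$ is the minimum.

Equivalently, one regresses $W$ on $(X,Y)$ and runs PAR with the fitted values in place of $W$.

**Proposition 1.** *Every compatible model satisfies $G_-\preceq G\preceq G_+$. If $\mathbb P$ is Gaussian, every symmetric $G$ in this interval arises from a compatible Gaussian model.*

This adapts the classical direct and reverse regression bounds (Frisch, 1934; Klepper and Leamer, 1984). For Gaussian $\mathbb P$, it shows that RAR minimizes the largest compatible robust loss.

### 3.2 The minimax predictor

Ratio and regret are harder to optimize, because the oracle changes with the model. Regret is convex in $G$, so even evaluating its worst case means maximizing a convex function over a matrix interval. Nevertheless, only two numbers are needed to combine $\gamma_-$ and $\gamma_+$ optimally:

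$$
h=\frac{L_+}{L_-},\qquad k=\lambda_{\max}\big((Q_-^{XX})^{-1}Q_+^{XX}\big).
$$

Here $Q^{XX}$ is the block belonging to $X$. Both numbers are at least 1. The first measures uncertainty about the attainable loss, and the second measures uncertainty about how far the covariates can move.

**Definition 2 (Balanced Anchor Regression, BAR).** BAR and its regret version are

$$
\gamma_{\rm BAR}=\frac{\sqrt h\,\gamma_-+\sqrt k\,\gamma_+}{\sqrt h+\sqrt k},\qquad
\gamma_{\rm reg}=\frac{\gamma_-+\sqrt k\,\gamma_+}{1+\sqrt k}.
$$

**Theorem 1.** *In every compatible model,*

$$
\frac{\ell_M(\gamma_{\rm BAR})}{\ell^*_M}\le\left(\frac{1+\sqrt{hk}}{\sqrt h+\sqrt k}\right)^2,
\qquad
\ell_M(\gamma_{\rm reg})-\ell_M^*\le\frac{\sqrt k-1}{\sqrt k+1}\,(L_+-L_-).
$$

*If $\mathbb P$ is Gaussian, each bound is attained, and every other linear predictor exceeds it in some compatible model.*

Thus the solution lies on the segment between PAR and RAR, although the compatible oracle predictors need not. No commutativity between $Q_-$ and $Q_+$ is assumed. Since the lower bounds hold for Gaussian laws, no rule that chooses a linear predictor from second moments has a better guarantee at any covariance matrix.

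The optimal ratio lies between $\frac14\min(h,k)$ and $\min(h,k)$. A second proxy can therefore help much only when *both* $h$ and $k$ are large. This can be checked before collecting it.

**Remark 1.** If Assumption 2 is dropped and $d_A$ is unrestricted, Proposition 1 and Theorem 1 hold with $G_+$ replaced by $S$. The minimax predictor then averages PAR with OLS.

## 4 The price of a single proxy

### 4.1 Dependence on the strength of the proxy

Let $r_1\le r_2\le\cdots$ be the nonzero eigenvalues of $S^{-1}G_-$. They are the nonzero squared canonical correlations between $W$ and $(X,Y)$. Put $\kappa_j=(1+\lambda)/(1+\lambda r_j)$, and $\kappa_2=1$ if $C$ has rank one.

**Theorem 2.** *In every compatible model, BAR has ratio at most $K(\sqrt{\kappa_1\kappa_2})$. If $d_A=1$, BAR equals PAR run with the penalty $\lambda^*$ defined by*

$$
1+\lambda^*r_1=\sqrt{(1+\lambda)(1+\lambda r_1)}. \tag{2}
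$$

For scalar $A$ and $W$, Oberst et al. note that a known signal-to-variance ratio $\rho_W$ can be corrected for with the penalty $\lambda/\rho_W$. They also illustrate the risk of guessing it. Equation (2) gives the minimax guess, $\lambda/\lambda^*$. As $\lambda\to\infty$, this tends to $\sqrt{r_1}$, the multiple correlation of $W$ with $(X,Y)$.

### 4.2 The worst case over distributions

For anchors of dimension $d$, define the price

$$
\Pi_d(\lambda)=\sup_{\mathbb P}\ \inf_f\ \sup_{M\text{ compatible}}\ \frac{\ell_M(f)}{\ell_M^*}.
$$

Here $\mathbb P$ ranges over the laws allowed by Assumptions 1 and 2, and $f$ over all measurable functions of $X$. Let $\Pi_d^{\rm lin}$ be the same quantity with $f$ linear. In both cases, $f$ may depend on the whole law $\mathbb P$.

**Theorem 3.**

1. *For a scalar anchor, $\Pi_1^{\rm lin}(\lambda)=K(\sqrt{1+\lambda})$, which BAR achieves. The worst-case ratio of both PAR and RAR is $K(1+\lambda)$.*
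2. *For $\lambda>1$, we have $\ \sqrt\lambda/4\le\Pi_1(\lambda)\le\Pi_1^{\rm lin}(\lambda)\le\sqrt\lambda/4+1$.*
3. *For $d\ge2$, $\ \Pi_d(\lambda)=\Pi_d^{\rm lin}(\lambda)=K(1+\lambda)$, which OLS achieves without any proxy.*

For $\lambda=40$, the largest value in the pollution experiment of Oberst et al., part 1 reduces the worst-case ratio from 10.76 to 2.14.

The dimension matters for the following reason. Any proxy of a scalar anchor reveals the direction in which $(X,Y)$ will move, leaving only the magnitude uncertain. In two dimensions, the proxy reveals a plane, but the dominant direction within that plane can remain unknown.

## 5 Targeted shifts with a single proxy

Suppose now that the test anchor is distributed as $A+\eta$, and that only the test mean $\mu=\beta^\top\eta$ of the proxy is known. We allow affine predictors $\gamma^\top X+\alpha$. In this setting, Proxy Targeted Anchor Regression keeps the OLS slope and adjusts the intercept. Oberst et al. (2021, Supplement D) show that its adjustment can be too small.

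Assume $\operatorname{rank}C=d_W$, and put

$$
\Theta_-=\Sigma_W^{-1},\quad \Theta_+=(C^\top S^{-1}C)^{-1},\quad \bar\Theta=\tfrac12(\Theta_-+\Theta_+),\quad \omega=\tfrac14\mu^\top(\Theta_+-\Theta_-)\mu .
$$

**Theorem 4.** *Let $v\in\mathcal H$ minimize*

$$
\|v\|_S^2+\omega\,v^\top(G_+-G_-)v, \tag{3}
$$

*and let $\alpha=v^\top C\bar\Theta\mu$. In every compatible model, the test mean squared error of this predictor is at most the minimum of (3). If $\mathbb P$ is Gaussian, the bound is attained, and this is the unique minimax affine predictor.*

The best affine predictor for a known model has loss $L(S)$ in every model. Minimax loss, regret and ratio therefore lead to the same solution.

The regularizer in (3) is the gap between the reverse and forward penalties, so an uncertain mean shift generally calls for changing the slope. If some $v\in\mathcal H$ has $C^\top v=0$, the minimax loss stays bounded in $\mu$. For Gaussian $\mathbb P$, keeping the OLS slope costs a worst-case regret of at least $\omega\,v_{\rm OLS}^\top(G_+-G_-)v_{\rm OLS}$, which is quadratic in $\mu$.

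## 6 Numerical example

Oberst et al. (2021, Supplement B) demonstrate non-identifiability with $\lambda=5$ and a Gaussian law for which

$$
S=\begin{pmatrix}9&3\\3&9\end{pmatrix},\qquad C=\begin{pmatrix}1\\2\end{pmatrix},\qquad\Sigma_W=9 .
$$

Here $r_1=11/216$, $h\approx2.295$, $k\approx2.084$ and $\lambda^*\approx34.2$. The worst case for each predictor is at an endpoint of the interval.

| Predictor | $\gamma$ | Ratio if $G=G_-$ | Ratio if $G=G_+$ |
|---|---|---|---|
| OLS | 0.333 | 1.01 | 1.77 |
| PAR | 0.430 | 1.00 | 1.61 |
| RAR | 1.247 | 1.67 | 1.00 |
| BAR | 0.829 | 1.16 | 1.16 |

The oracle coefficient is uncertain by a factor of almost three. Even so, the loss of BAR exceeds the oracle loss by only about 16% in the worst case.

## 7 Discussion and related work

Kostin, Gnecco and Yang (2024) study partially identified robust risks in a multi-environment model, and minimize the largest compatible risk. In the proxy model, their criterion selects RAR. For scalar anchors, Theorem 3 shows that its worst-case ratio exceeds the optimum by a factor of order $\sqrt\lambda$.

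Other work obtains identification from further structure. Examples are non-Gaussianity in errors-in-variables models (Reiersøl, 1950) and multiple source domains under latent shift (Rahiminasab et al., 2026). Our guarantees need no such structure, although a particular non-Gaussian law may permit better ones.

The closest work on the optimization problem is by Eldar and Merhav (2004, 2005). They minimize worst-case regret and ratio in linear estimation when the signal covariance has known eigenvectors and bounded eigenvalues. Our Lemma 1 treats a scalar response but allows the entire matrix interval, whose rotations are responsible for part 3 of Theorem 3. When $Q_+$ is a multiple of $Q_-$, our ratio bound reduces to Kantorovich's inequality. Agarwal and Zhang (2022) develop minimax regret for general distribution shifts. Nietert and Kuhn (2026) give rates and a convex reformulation for regression over Wasserstein balls.

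The range computed in the proof of Theorem 4 is a form of the ellipsoid bound of Leamer (1982). The proof of part 2 of Theorem 3 is a constrained risk argument in the style of Brown and Low (1996).

Our results have three limitations. First, they concern population quantities, and estimating $G_+$ requires the rank of $C$. Second, the response is scalar. Third, the optimality in Theorem 1 is among linear predictors, and the nonlinear lower bound for scalar anchors uses highly skewed noise. We do not claim that bound for Gaussian noise, where thresholding adapts well to an unknown bias in related problems (Armstrong, Kline and Sun, 2024).

# Supplementary Materials

Section A.1 solves the minimax problem over a matrix interval and records a formula for rank-one intervals. Section A.2 proves the results of the main text.

## A Proofs

### A.1 Auxiliary results

In this subsection, $0\prec Q_-\preceq Q_+$ are arbitrary. Let $\mathcal Q=\{Q:Q_-\preceq Q\preceq Q_+\}$ and $D=Q_+-Q_-$. Let $v_\pm\in\mathcal H$ attain $L_\pm=L(Q_\pm)$, and define $h$ and $k$ as in Section 3.2. The normal equations and the definition of $k$ give

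$$
Q_\pm v_\pm=L_\pm e,\qquad \|z\|_{Q_+}^2\le k\|z\|_{Q_-}^2\quad\text{for all }z\in e^\perp . \tag{4}
$$

Fix a nonzero $z_0\in e^\perp$ for which the inequality is an equality.

**Lemma 1.** *Suppose $h,k>1$. Let $a=\sqrt k$ and $1/a<s<a$. Then*

$$
\min_{v\in\mathcal H}\max_{Q\in\mathcal Q}\big\{\|v\|_Q^2-s^2L(Q)\big\}
=\Delta_s:=\frac{(a-s)^2L_+-(as-1)^2L_-}{k-1},
$$

*and the unique minimizer is*

$$
v_s=\frac{a(a-s)\,v_++(as-1)\,v_-}{k-1}.
$$

*Proof.* The coefficients of $v_s$ sum to one, so $v_s\in\mathcal H$.

*Change of variables.* For a competitor $u\in\mathcal H$, put $p=av_s-su$ and $q=asu-v_s$. Then $ap+q=(k-1)v_s$. Expanding the squares gives, for every $Q$,

$$
(k-1)\big(\|v_s\|_Q^2-s^2\|u\|_Q^2\big)=\|p\|_Q^2-\|q\|_Q^2. \tag{5}
$$

Since $e^\top p=a-s$, we can write

$$
p=(a-s)v_++z,\qquad q=(as-1)v_--az, \tag{6}
$$

where $u\mapsto z$ is a bijection from $\mathcal H$ to $e^\perp$. The expression for $q$ follows from $q=(k-1)v_s-ap$.

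*Upper bound.* By (4), $z^\top Q_\pm v_\pm=0$. Hence, for $Q\in\mathcal Q$,

$$
\begin{aligned}
\|p\|_Q^2-\|q\|_Q^2&\le\|p\|_{Q_+}^2-\|q\|_{Q_-}^2\\
&=(k-1)\Delta_s+\|z\|_{Q_+}^2-k\|z\|_{Q_-}^2\\
&\le(k-1)\Delta_s .
\end{aligned}\tag{7}
$$

Choosing $u$ to attain $L(Q)$ in (5) gives $\|v_s\|_Q^2-s^2L(Q)\le\Delta_s$.

*Two least favorable matrices.* Take $z=\tau z_0$ in (6), which makes the last inequality in (7) an equality. The function $\tau\mapsto p^\top Dq$ is quadratic, with leading coefficient $-a(k-1)\|z_0\|_{Q_-}^2<0$. By (4), its value at zero is

$$
(a-s)(as-1)\,v_+^\top Dv_-=(a-s)(as-1)(L_+-L_-)>0 .
$$

It therefore has roots $\tau_1<0<\tau_2$. Let $p_i,q_i,u_i$ be the corresponding vectors, and define

$$
Q_i=Q_-+\frac{Dp_ip_i^\top D}{p_i^\top Dp_i},
$$

with $Q_i=Q_-$ if $Dp_i=0$. The Cauchy–Schwarz inequality for $D$ shows that $Q_i\in\mathcal Q$. Using $p_i^\top Dq_i=0$, we have

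$$
Q_ip_i=Q_+p_i,\qquad Q_iq_i=Q_-q_i. \tag{8}
$$

Thus (7) holds with equality at $(Q_i,p_i,q_i)$. As $L(Q_i)\le\|u_i\|_{Q_i}^2$, equation (5) yields

$$
\|v_s\|_{Q_i}^2-s^2L(Q_i)\ge\Delta_s,\qquad i=1,2. \tag{9}
$$

*Lower bound.* By (8), (6) and (4),

$$
(k-1)Q_iv_s=aQ_+p_i+Q_-q_i=\big[a(a-s)L_++(as-1)L_-\big]e+a\tau_iDz_0 .
$$

Choose positive weights with $\pi_1+\pi_2=1$ and $\pi_1\tau_1+\pi_2\tau_2=0$. Let $\bar Q=\pi_1Q_1+\pi_2Q_2$. Then $\bar Qv_s$ is a multiple of $e$, so $(v-v_s)^\top\bar Qv_s=0$ for every $v\in\mathcal H$. Together with (9), this gives

$$
\sum_{i=1}^2\pi_i\big\{\|v\|_{Q_i}^2-s^2L(Q_i)\big\}\ge\Delta_s+\|v-v_s\|_{\bar Q}^2 .
$$

Since $\bar Q\succ0$, both the lower bound and uniqueness follow. ∎

**Lemma 2.** *Let $m^\top S^{-1}m=1$. For $x>0$, let $v(x)\in\mathcal H$ be the minimizer for $S_x=S+(x-1)mm^\top$. Put $c_1=(e^\top S^{-1}m)^2$ and $c_0=e^\top S^{-1}e-c_1\geq0$. Then, for $x,y>0$,*

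$$
\frac{\|v(y)\|_{S_x}^2}{L(S_x)}=1+\frac{4c_0c_1y}{(c_0y+c_1)^2}\,\big(K(x/y)-1\big). \tag{10}
$$

*The fraction on the right is at most 1, with equality when $c_1=c_0y$.*

*Proof.* Decompose $S^{-1/2}e=w_0+w_1$, with $w_1$ parallel and $w_0$ orthogonal to the unit vector $S^{-1/2}m$. Then $\|w_j\|^2=c_j$. The matrix $S^{-1/2}S_xS^{-1/2}$ fixes $w_0$ and multiplies $w_1$ by $x$. The normal equations therefore give

$$
\frac1{L(S_x)}=c_0+\frac{c_1}x,\qquad S^{1/2}v(y)=\frac{w_0+w_1/y}{c_0+c_1/y}.
$$

The left side of (10) is thus $(c_0+c_1x/y^2)(c_0+c_1/x)/(c_0+c_1/y)^2$. Its numerator equals

$$
(c_0+c_1/y)^2+\frac{c_0c_1}{y}\Big(\frac xy+\frac yx-2\Big),
$$

which proves (10). The last claim is the arithmetic–geometric mean inequality. ∎

### A.2 Proof of main results

#### A.2.1 Section 3

*Proof of Proposition 1.* The covariance of $(\Gamma A,W)$ has blocks $G$, $C$ and $\Sigma_W$. Its Schur complement is positive semi-definite, so $G\succeq G_-$, as Oberst et al. also observe. Moreover, $S-G=\operatorname{Cov}(\xi)\succeq0$.

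Since $C=\Gamma\Sigma_A\beta$, Assumption 2 gives $\operatorname{range}C=\operatorname{range}\Gamma=\operatorname{range}G$. Hence $S^{-1/2}GS^{-1/2}$ has eigenvalues in $[0,1]$ and the same range as $S^{-1/2}C$. It is therefore bounded above by the orthogonal projection onto that range, which is $S^{-1/2}G_+S^{-1/2}$.

Conversely, let $\mathbb P$ be Gaussian and $G_-\preceq G\preceq S$. Factor $G=\Gamma\Gamma^\top$, where $\Gamma$ has full column rank $j$. Since $\operatorname{range}C=\operatorname{range}G_-\subseteq\operatorname{range}G$, we can write $C=\Gamma\beta_0$. The inequality $G_-\preceq G$ gives $\beta_0\Sigma_W^{-1}\beta_0^\top\preceq I$, or equivalently $\beta_0^\top\beta_0\preceq\Sigma_W$. Put $\Sigma_\epsilon=\Sigma_W-\beta_0^\top\beta_0$. The model with coefficients $\Gamma,\beta_0$ and independent

$$
A\sim\mathcal N(0,I_j),\qquad \xi\sim\mathcal N(0,S-G),\qquad\epsilon_W\sim\mathcal N(0,\Sigma_\epsilon)
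$$

induces $\mathbb P$ and has the required $G$. If also $G\preceq G_+$, then $j=\operatorname{rank}C=\operatorname{rank}\beta_0$, so Assumption 2 holds.

It remains to match the given dimension $d_A$, which satisfies $j\le d_A\le d_W$. The form $\Sigma_\epsilon$ is positive definite on $\ker\beta_0$. We can thus choose $U$ with $d_A-j$ columns such that $\beta_0U=0$ and $U^\top\Sigma_\epsilon U=I$. Put $A'=U^\top\epsilon_W$ and $\beta_1=U^\top\Sigma_\epsilon$. Then $\epsilon_W-\beta_1^\top A'$ is independent of $A'$, and serves as the new proxy noise.

Append $A'$ to the anchor, with no effect on $V$. This changes neither $\mathbb P$ nor $G$. Stacking $\beta_0$ and $\beta_1$ gives a matrix of rank $d_A$, because $\beta_0U=0$ and $\beta_1U=I$. ∎

*Proof of Theorem 1.* By (1) and Proposition 1, it suffices to solve both minimax problems over $Q\in\mathcal Q$.

We first dispose of two degenerate cases. If $h=1$, then $L_-\le L(Q)\le\|v_+\|_Q^2\le L_+=L_-$, so $v_+$ is optimal for every $Q$. If $k=1$, the positive semi-definite matrix $Q-Q_-$ annihilates $e^\perp$, so $\|v\|_Q^2-\|v\|_{Q_-}^2$ is constant on $\mathcal H$. In either case all $Q$ share one minimizer, which has ratio 1 and regret 0. This agrees with the stated formulas.

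Now let $h,k>1$. Lemma 1 with $s=1$ gives the minimizer $(av_++v_-)/(a+1)$ and the value $(L_+-L_-)(a-1)/(a+1)$. This is the claim about regret.

For the ratio, put $b=\sqrt h$ and $s=(1+ab)/(a+b)$. Then

$$
a-s=\frac{k-1}{a+b}>0,\qquad as-1=\frac{b(k-1)}{a+b}>0 .
$$

Lemma 1 applies and gives $\Delta_s=0$ and $v_s=(av_++bv_-)/(a+b)$, which is BAR. Its largest ratio over $\mathcal Q$ is therefore exactly $s^2$. Every other $v$ has $\|v\|_Q^2>s^2L(Q)$ for some $Q\in\mathcal Q$. ∎

*Proof of Remark 1.* Without Assumption 2, the proof of Proposition 1 shows that $G_-\preceq G\preceq S$. It also realizes every such $G$ when $\mathbb P$ is Gaussian. The proof of Theorem 1 applies to any interval. ∎

#### A.2.2 Section 4

*Proof of Theorem 2.* After whitening by $S$, the matrix $G_+$ is the projection onto the range of $G_-$. The eigenvalues of $Q_-^{-1}Q_+$ are therefore the $\kappa_j$, together with ones.

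For $Q\succ0$, the Gram determinant of $(z_0,v_-)$ in the inner product $Q$ is

$$
\|z_0\|_Q^2\,\min_t\|v_-+tz_0\|_Q^2 .
$$

It equals $\|z_0\|_{Q_-}^2L_-$ for $Q_-$, and is at least $k\|z_0\|_{Q_-}^2L_+$ for $Q_+$. The quotient of these determinants is the product of the two generalized eigenvalues of $(Q_+,Q_-)$ on the span of $z_0$ and $v_-$. By the Courant–Fischer theorem, that product is at most $\kappa_1\kappa_2$. Thus $hk\le\kappa_1\kappa_2$.

Since $(\sqrt h+\sqrt k)^2\ge4\sqrt{hk}$, the ratio in Theorem 1 is at most $K(\sqrt{hk})\le K(\sqrt{\kappa_1\kappa_2})$.

If $d_A=1$, then $G_+=mm^\top$ and $G_-=r_1mm^\top$ with $m^\top S^{-1}m=1$. So $\mathcal Q=\{S_x:x_-\le x\le x_+\}$, where $x_-=1+\lambda r_1$ and $x_+=1+\lambda$. Let $y=\sqrt{x_-x_+}$. By (10), the ratio of $v(y)$ attains its maximum at both endpoints.

The matrix $S_y$ is a convex combination of the endpoints, and $v(y)$ is its unique minimizer. Any other $v$ therefore has a strictly larger loss at one of the endpoints. Hence $v(y)$ is the minimax solution over $\mathcal Q$, which is BAR. Finally, (2) says that $S_y=S+\lambda^*G_-$. ∎

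*Proof of Theorem 3.*

*Part 1.* Theorem 2 bounds the ratio of BAR by $K(\sqrt{1+\lambda})$. Equation (10) bounds the ratios of PAR and RAR by $K(1+\lambda)$.

For the lower bounds, take the Gaussian law with $S=I_2$, $\Sigma_W=1$ and $C=\sqrt r\,m$, where $m=(\cos\phi,\sin\phi)^\top$ and $0<r<1$. Then $c_1/c_0=\tan^2\phi$ can be any positive number.

PAR, RAR and BAR equal $v(y)$ for $y=x_-$, $x_+$ and $\sqrt{x_-x_+}$, respectively. In each case choose $\tan^2\phi=y$. By (10) and Proposition 1, their largest ratios are $K(x_+/x_-)$, $K(x_+/x_-)$ and $K(\sqrt{x_+/x_-})$. By Theorem 1, no linear predictor improves on the last value. Let $r\to0$.

*Part 2.* The upper bound follows from $K(x)=x/4+1/2+1/(4x)$ and $1\le\sqrt{1+\lambda}\le1+\sqrt\lambda$.

For the lower bound, put

$$
\pi=\lambda^{-1/2},\qquad \theta=(\pi(1-\pi))^{-1/2},\qquad\sigma=\theta/\sqrt\lambda .
$$

Let $(T,W)$ be standard bivariate normal with correlation $\sqrt r\in(0,1)$. Independently, let $J\sim\text{Bernoulli}(\pi)$ and $N=\theta(J-\pi)$, which has variance one. Set $Y=\sigma T$ and $X=Y+N$. Two models are compatible with this law.

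- In $M_0$ the anchor is $W$, and $\xi$ is a linear function of $(T-\sqrt r\,W,N)$. The predictor $\gamma=0$ shows that $\ell^*_{M_0}\le\sigma^2(1+\lambda r)$.
- In $M_1$ the anchor is $T$, with $\xi=(N,0)^\top$ and $\epsilon_W=W-\sqrt r\,T$. The predictor $\gamma=1$ shows that $\ell^*_{M_1}\le1$.

Suppose $f$ has ratio at most $R$ in both, and let $F=f(\sigma T+\theta(1-\pi))$. In $M_0$, leave the anchor distribution unchanged and keep only the event $J=1$. In $M_1$, use the admissible intervention $\nu=T+\sqrt\lambda$ and keep only the event $J=0$. In both cases the prediction is $F$, so

$$
\pi\,\mathbb E(\sigma T-F)^2\le R\sigma^2(1+\lambda r),\qquad(1-\pi)\,\mathbb E(\sigma T+\theta-F)^2\le R .
$$

The triangle inequality in $L^2$ gives

$$
\theta\le\sqrt R\left(\sigma\sqrt{\frac{1+\lambda r}{\pi}}+\frac1{\sqrt{1-\pi}}\right)
=\theta\sqrt R\,\lambda^{-1/4}\big(\sqrt{1+\lambda r}+1\big).
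$$

Thus $\Pi_1(\lambda)\ge\sqrt\lambda/(1+\sqrt{1+\lambda r})^2$. Let $r\to0$.

*Part 3.* In every model, $S\preceq S+\lambda G\preceq(1+\lambda)S$. For this interval $h=k=1+\lambda$, and both endpoint minimizers are OLS. The proof of Theorem 1 then bounds the ratio of OLS by $K(1+\lambda)$.

For the lower bound, take the Gaussian law with $S=I_2$, $\Sigma_W=I_d$ and $C=\sqrt r\,(I_2\ \ 0)$. Then $G_-=rI_2$ and $G_+=I_2$. With $x_-=1+\lambda r$ and $x_+=1+\lambda$, Proposition 1 provides two compatible Gaussian models with

$$
S+\lambda G=\frac12\begin{pmatrix}x_++x_-&\pm(x_+-x_-)\\ \pm(x_+-x_-)&x_++x_-\end{pmatrix}.
$$

Both have oracle loss $2x_+x_-/(x_++x_-)$.

Under $\nu\sim\mathcal N(0,(1+\lambda)\Sigma_A)$, the vector $V$ is Gaussian with the displayed covariance. The two test laws have the same marginal for $X$ and opposite conditional means for $Y$. The average of the two losses of any measurable $f$ is therefore $\mathbb E Y^2+\mathbb Ef(X)^2\ge(x_++x_-)/2$. One of its two ratios is at least $K(x_+/x_-)$. Let $r\to0$. ∎

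#### A.2.3 Section 5

*Proof of Theorem 4.* Since $\operatorname{rank}C=d_W$, Assumption 2 makes $\beta$ square and invertible. Put $\Theta=(\beta^\top\Sigma_A\beta)^{-1}$. From $C=\Gamma\Sigma_A\beta$ we obtain $G=C\Theta C^\top$ and $\Gamma\eta=C\Theta\mu$. The test loss is

$$
\|v\|_S^2+(v^\top C\Theta\mu-\alpha)^2 .
$$

By Proposition 1 and the full column rank of $C$, we have $\Theta_-\preceq\Theta\preceq\Theta_+$. Every such $\Theta$ occurs if $\mathbb P$ is Gaussian.

With $E=\Theta_+-\Theta_-$, this interval consists of the matrices $\bar\Theta+\frac12E^{1/2}OE^{1/2}$, where $O$ is symmetric with operator norm at most 1. By Cauchy–Schwarz,

$$
|v^\top C(\Theta-\bar\Theta)\mu|\le\tfrac12\|C^\top v\|_E\,\|\mu\|_E=\sqrt{\omega\,v^\top(G_+-G_-)v}.
$$

The bound is attained with either sign. This is immediate if it is zero. Otherwise, take $\pm O$ for a symmetric orthogonal $O$ that maps the direction of $E^{1/2}\mu$ to that of $E^{1/2}C^\top v$.

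The largest loss over the interval is therefore

$$
\|v\|_S^2+\Big(|v^\top C\bar\Theta\mu-\alpha|+\sqrt{\omega\,v^\top(G_+-G_-)v}\Big)^2 .
$$

For each $v$, the unique best intercept is $\alpha=v^\top C\bar\Theta\mu$. What remains is (3), which is strictly convex. ∎
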